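# Marginal functions without inner calmness\*, or: second subderivatives along arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal function and image rules of Benko and Mehlitz for second subderivatives require inner calmness\*, a Lipschitz-type stability property of the underlying solutions. We remove this requirement for problems built from smooth mappings and a semialgebraic set. Hölder stability of any positive order suffices, and for analytic data so does inner semicompactness. The resulting rule evaluates the objective function along polynomial arcs. It is a lower estimate without any constraint qualification and an identity under metric subregularity. For polyhedral sets and Hölder order 1/2, we obtain a closed formula which needs only cubic arcs, whatever the dimension. For every smaller order, the degree of optimal arcs can be exponential in the dimension. As applications, we characterize essential local minimizers under structured geometric constraints and compute the second subderivative of the value function of a disjunctive program.

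## 1 Introduction

Positivity of the second subderivative characterizes quadratic growth [17]. Hence, lower estimates for second subderivatives produce sufficient optimality conditions. For constraints $F(x)\in C$, this approach has been developed in [14, 4, 6]. In bilevel optimization and related models, $C$ is the image of another constraint system, so that its indicator is a marginal function $h(x)=\inf_y\psi(x,y)$. Benko and Mehlitz [6, Theorems 4.5 and 4.8] proved the rule

$$\mathrm d^2h(\bar x;x^*)(u)=\inf_{y\in\operatorname{argmin}\psi(\bar x,\cdot),\ v}\ \mathrm d^2\psi((\bar x,y);(x^*,0))(u,v)\tag{1.1}$$

under the inner calmness\* property from [3]. Their image rule and their optimality conditions for structured constraints rest on the same assumption. The recent analysis of such sets in [5, Section 3] uses a condition which makes the fibers locally single-valued and Lipschitzian.

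Inner calmness\* asks that solutions move by $O(t)$ when the parameter moves by $t$. Second-order sufficient conditions, however, guarantee only a movement of order $\sqrt t$, see [10, 11, 8]. Example 4.4 is a nonlinear program which satisfies the Mangasarian–Fromovitz condition and a second-order sufficient condition, and for which (1.1) is false. In the Hölder stable case, the classical theory gives first-order expansions of the value function, see [10] and [8, Chapter 4]. We are not aware of a general formula for its second subderivative.

In this paper, we study

$$h(x):=\inf\{f(z)+g(K(z))\mid H(z)=x,\ G(z)\in D\},\tag{1.2}$$

where $f,G,H,K$ are smooth, $D$ is closed and semialgebraic, and $g$ is an arbitrary proper, lower semicontinuous function. Only the argument of $g$ has to behave calmly. In particular, no Lipschitz-type stability is needed when $g$ is absent, as in disjunctive, second-order cone, and semidefinite programming. Our first main result, Theorem 3.1, is a marginal function rule under Hölder stability of any order $\theta>0$, and under mere inner semicompactness for analytic data. Its case $\theta=1$ contains (1.1). Our second main result, Theorem 3.4, is an explicit formula for polyhedral sets and $\theta=1/2$. We show that it fails for each $\theta<1/2$.

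Testing along arcs is a classical idea. For higher-order optimality conditions see [15], and for the use of semialgebraic curves in this context see [16]. Our analytic case is a direct application of the curve selection lemma [13]. Quantitative curve selection lemmas are due to Jelonek and Kurdyka [12] and Basu and Roy [2]. Lemma 2.4 is a variant for asymptotic feasibility, and its proof borrows the deformation by high powers from the critical point method [1].

Section 2 introduces the stability assumption and the arcs. Section 3 contains the calculus rules and the examples showing their sharpness. Section 4 treats the applications, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We follow [17] and put $a_+:=\max\{a,0\}$. A set is *polyhedral* if it is a finite union of convex polyhedra. We write $c\prec0$ if the vector $c$ is nonzero and its first nonzero entry is negative, and $c\succeq0$ otherwise. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

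For an integer $\kappa\ge1$ and a function $h$ which is finite at $\bar x$, set

$$\mathrm d^\kappa h(\bar x;x^*)(u):=\liminf_{t\downarrow0,\ u'\to u}\frac{h(\bar x+tu')-h(\bar x)-t\langle x^*,u'\rangle}{t^\kappa/\kappa!}.$$

This is a lower semicontinuous function of $u$. It is the second subderivative for $\kappa=2$, and the subderivative for $\kappa=1$ and $x^*=0$.

In (1.2), the mappings $f,G,H,K$ are continuously differentiable on $\mathbb R^m$, and $D\subset\mathbb R^p$. The term $g\circ K$ may be absent, and so may the constraint $G(z)\in D$ (then $p=0$). The *metric subregularity constraint qualification* (MSCQ) holds at $\bar z\in G^{-1}(D)$ if there is $c>0$ with $\operatorname{dist}(z,G^{-1}(D))\le c\operatorname{dist}(G(z),D)$ for all $z$ near $\bar z$.

### 2.2 Inner calmness\* of fractional order

Put $\varphi:=f+g\circ K+\delta_D\circ G$ and

$$\Upsilon(x,\alpha):=\{z\mid H(z)=x,\ \varphi(z)\le\alpha\}.$$

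The solution set is $\Psi(x):=\Upsilon(x,h(x))$ if $h(x)$ is finite, and is empty otherwise. Throughout, $h(\bar x)$ is finite.

**Definition 2.1.** Let $\theta\in[0,1]$. Condition $(A_\theta)$ holds at $\bar x$ in direction $u$ if the following is true. Whenever $t_k\downarrow0$, $u_k\to u$, $\alpha_k=h(\bar x)+O(t_k)$, and $\Upsilon(\bar x+t_ku_k,\alpha_k)\ne\varnothing$, there are a point $\bar z$ and, along a subsequence, $z_k\in\Upsilon(\bar x+t_ku_k,\alpha_k)$ with

$$z_k\to\bar z,\qquad\|z_k-\bar z\|=O(t_k^\theta),\qquad\|K(z_k)-K(\bar z)\|=O(t_k).\tag{2.1}$$

The last requirement is automatic for $\theta=1$ and void if $g$ is absent. A nonempty set $\Upsilon(x,\alpha)$ contains $\Psi(x)$, so inner calmness\* of $\Psi$ in direction $u$ implies $(A_1)$. If $g$ is absent, then $(A_0)$ follows from inner semicompactness of $\Upsilon$ at $(\bar x,h(\bar x))$ with respect to its domain, and hence from boundedness of $G^{-1}(D)$.

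**Lemma 2.2.** *Let $(A_\theta)$ hold in direction $u$. Let $\gamma\ge\mathrm d^\kappa h(\bar x;x^*)(u)$, where either $\gamma\in\mathbb R$, or $\gamma=-\infty$ and $\kappa\ge2$. Then there are $t_k\downarrow0$, $\bar z\in\Psi(\bar x)$, and $z_k\in G^{-1}(D)$ satisfying (2.1) and*

$$\frac{H(z_k)-\bar x}{t_k}\to u,\qquad\limsup_{k\to\infty}\frac{\varphi(z_k)-\varphi(\bar z)-\langle x^*,H(z_k)-\bar x\rangle}{t_k^\kappa/\kappa!}\le\gamma.\tag{2.2}$$

*Proof.* Put $\gamma_k:=\gamma+1/k$ if $\gamma$ is real, and $\gamma_k:=-k$ otherwise. Choose $t_k\downarrow0$ with $t_k<k^{-2}$, and $u_k\to u$, such that

$$h(\bar x+t_ku_k)<\alpha_k:=h(\bar x)+t_k\langle x^*,u_k\rangle+\gamma_kt_k^\kappa/\kappa!.$$

Condition $(A_\theta)$ provides $z_k$ and $\bar z$. We have $H(\bar z)=\bar x$, and lower semicontinuity gives $\varphi(\bar z)\le h(\bar x)$. Thus $\bar z\in\Psi(\bar x)$ and $\varphi(\bar z)=h(\bar x)$, and (2.2) follows. ∎

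Our calculus rules use $(A_\theta)$ only through this lemma. For $\kappa\ge2$, it is therefore needed only along sequences with $(\alpha_k-h(\bar x))/t_k\to\langle x^*,u\rangle$, as in [6, Theorem 4.8].

### 2.3 Semialgebraic sets and arcs

We need the following standard facts, see [7, 18, 13].

- A closed semialgebraic set is a finite union of *basic* sets $D_0=\{y\mid p_j(y)\le0\ \forall j\}$, each given by finitely many polynomials.
- If such a set contains $0$, there are $c>0$ and an integer $L\geq 1$ with $\operatorname{dist}(y,D_0)^L\le c\sum_jp_j(y)_+$ for $\|y\|\le1$ (Łojasiewicz inequality).
- Semialgebraic set-valued mappings with nonempty values have semialgebraic selections.
- A semialgebraic function on $(0,\varepsilon)$ has constant sign near $0$ and a limit in $\overline{\mathbb R}$ at $0$. If it is bounded, it is a convergent power series in some $t^{1/N}$ near $0$.
- If $0$ lies in the closure of a semianalytic set $\Sigma$, there is an analytic curve $\xi$ with $\xi(0)=0$ and $\xi(s)\in\Sigma$ for small $s>0$ (curve selection).

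Fix an integer $d\ge1$ which bounds the degrees in a representation of $D$ by basic sets. We work under one of the following assumptions on $\theta$ and the smooth data.

- **(R1)** The data are of class $C^r$ for an integer $r$ with $\kappa\le r\le d$, and $\theta=\kappa/r$.
- **(R2)** The data are polynomials of degree at most $d$, and $\theta=0$.
- **(R3)** The data are real-analytic, and $\theta=0$.

One may always increase $d$ and decrease $\theta$. Thus, for $C^\infty$ data, (R1) covers every positive Hölder order. We set $\bar N:=(2d+1)^{m+p}$ under (R1) and (R2), and $\bar N:=\infty$ under (R3).

**Definition 2.3.** An *admissible arc of level* $N\in\{1,2,\dots\}$ is a polynomial mapping $z\colon\mathbb R\to\mathbb R^m$ of degree at most $\kappa N$ such that, as $s\downarrow0$,

$$\|z(s)-z(0)\|=O(s^{\theta N}),\qquad\operatorname{dist}(G(z(s)),D)=o(s^{\kappa N}).$$

The level is regarded as part of the arc. For a function $\ell$ as smooth as the data, we put

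$$\operatorname{val}(\ell,z):=\lim_{s\downarrow0}\frac{\ell(z(s))-\ell(z(0))}{s^{\kappa N}/\kappa!}\in\overline{\mathbb R}.$$

The limit exists because $\ell(z(s))$ is a polynomial in $s$ up to $o(s^{\kappa N})$. Under (R1), this follows from $\|z(s)-z(0)\|^r=O(s^{\kappa N})$. In that case, admissibility and value depend only on derivatives of order at most $r$ at $z(0)$.

**Lemma 2.4.** *Let $P_i(t,\xi)$ be finitely many polynomials of degree at most $d$ in $\xi\in\mathbb R^\nu$ whose coefficients are real polynomials in $1/t$. Suppose that $t_k\downarrow0$, $\xi_k\to0$, and $P_i(t_k,\xi_k)_+\to0$ for all $i$. Then there are $N\le(2d+1)^\nu$ and an analytic curve $\xi$ with $\xi(0)=0$ and $P_i(s^N,\xi(s))_+\to0$ as $s\downarrow0$, for all $i$.*

*Proof.* The function

$$\rho(t,\xi):=\sum_iP_i(t,\xi)_+^2+\sum_{j=1}^\nu\xi_j^{2d+2},\qquad t>0,$$

is semialgebraic, and it is coercive and $C^1$ in $\xi$. Let $\eta(t)$ be a semialgebraic selection of its minimizers. The minimal value has a limit as $t\downarrow0$, and this limit is $0$ because $\rho(t_k,\xi_k)\to0$. Hence $\eta(t)\to0$ and $P_i(t,\eta(t))_+\to0$. Write $\eta(s^N)=\xi(s)$ with a convergent power series $\xi$ and minimal $N$. It remains to bound $N$.

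The set $I$ of indices with $P_i(t,\eta(t))>0$ is constant for small $t>0$. Thus $(t,\xi)=(s^N,\xi(s))$ solves the stationarity system

$$(d+1)\xi_j^{2d+1}+\sum_{i\in I}P_i(t,\xi)\,\partial_{\xi_j}P_i(t,\xi)=0,\qquad j=1,\dots,\nu,\tag{2.3}$$

for small $s>0$. By the identity theorem, it does so for all small complex $s\ne0$. Consequently, $\xi(\omega s)$ solves (2.3) with $t=s^N$ whenever $\omega^N=1$. By minimality, $N$ and the exponents occurring in the series $\xi$ have greatest common divisor $1$. These $N$ solutions are therefore pairwise distinct for small $s>0$.

Fix such an $s$. The sum in (2.3) has degree less than $2d+1$. Hence, on the complex solution set, each polynomial agrees with a linear combination of the $(2d+1)^\nu$ monomials whose exponents are all at most $2d$. Polynomials interpolate arbitrary values at $N$ distinct points, so $N\le(2d+1)^\nu$. ∎

**Proposition 2.5.** *Let $G$, a vector function $B$, and finitely many real functions $\ell_i$ on $\mathbb R^m$ satisfy one of (R1)–(R3). Suppose that $t_k\downarrow0$, $G^{-1}(D)\ni z_k\to\bar z$, $\|z_k-\bar z\|=O(t_k^\theta)$, and*

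$$\frac{B(z_k)-B(\bar z)}{t_k}\to b,\qquad\limsup_{k\to\infty}\frac{\ell_i(z_k)-\ell_i(\bar z)}{t_k^\kappa/\kappa!}\le\gamma_i\in\mathbb R.$$

*Then there is an admissible arc of level $N\le\bar N$ with $z(0)=\bar z$, $B(z(s))=B(\bar z)+s^Nb+o(s^N)$, and $\operatorname{val}(\ell_i,z)\le\gamma_i$ for all $i$.*

*Proof.* After translations, $\bar z=0$ and all data vanish there. Along a subsequence, $G(z_k)$ lies in one basic piece $D_0=\{p_j\le0\ \forall j\}$ of $D$. It suffices to find an analytic curve with the required asymptotics. Indeed, truncation after degree $\kappa N$ changes it by $o(s^{\kappa N})$, and the data are locally Lipschitzian.

Under (R1), let hats denote Taylor polynomials of degree $r$ at $0$. Under (R2), they denote the mappings themselves. Let $L$ be a Łojasiewicz exponent for $D_0$. In the variables $(z,y)\in\mathbb R^{m+p}$, consider the components of

$$\pm(t^{-1}\hat B(z)-b),\qquad\kappa!\,t^{-\kappa}\hat\ell_i(z)-\gamma_i,\qquad\pm t^{-\kappa}(\hat G(z)-y),\qquad t^{-\kappa L}p_j(y).$$

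Under (R1), add $\pm t^{-\kappa}z_j^r-M$ for each coordinate $z_j$ of $z$, where $M:=\sup_k\|z_k\|^r/t_k^\kappa$. The Taylor remainders at $z_k$ are $o(t_k^\kappa)$. Hence Lemma 2.4 applies to the sequence $(z_k,G(z_k))$ and gives $N\le\bar N$ and a curve $(z(s),y(s))$.

Under (R1), the added polynomials force $\|z(s)\|^r=O(s^{\kappa N})$, so the remainders along this curve are $o(s^{\kappa N})$. The Łojasiewicz inequality yields $\operatorname{dist}(y(s),D_0)=o(s^{\kappa N})$. All required properties follow.

Under (R3), apply curve selection at the origin to

$$\{(t,z,\varepsilon)\mid t>0,\ G(z)\in D_0,\ \|B(z)-tb\|^2\le\varepsilon^2t^2,\ \kappa!\,\ell_i(z)\le(\gamma_i+\varepsilon)t^\kappa\ \forall i\}.$$

The first component of the curve is $t(s)=s^Ne(s)$ with $e(0)>0$. Taking $s\,e(s)^{1/N}$ as the new parameter completes the proof. ∎

## 3 Calculus for marginal functions

### 3.1 A rule for arbitrary Hölder order

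For $\bar z\in\Psi(\bar x)$, let $\mathcal A(\bar z;u,v)$ be the set of admissible arcs of level $N\le\bar N$ with $z(0)=\bar z$ and

$$H(z(s))=\bar x+s^Nu+o(s^N),\qquad K(z(s))=K(\bar z)+s^Nv+o(s^N).$$

If $g$ is absent, we drop the second condition and write $\mathcal A(\bar z;u)$. Given $x^*$, put $\ell:=f-\langle x^*,H\rangle$.

**Theorem 3.1.** *Let $f,G,H,K$ satisfy one of (R1)–(R3), and let $(A_\theta)$ hold at $\bar x$ in direction $u$. Then the following statements hold for each $x^*$.*

*(a) With the convention $\infty-\infty=-\infty$, we have*

$$\mathrm d^\kappa h(\bar x;x^*)(u)\ge\inf_{\bar z,v}\ \sup_{y^*}\Big(\mathrm d^\kappa g(K(\bar z);y^*)(v)+\inf_{z\in\mathcal A(\bar z;u,v)}\operatorname{val}(\ell+\langle y^*,K\rangle,z)\Big),\tag{3.1}$$

*where the outer infimum runs over $\bar z\in\Psi(\bar x)$ and $v$ with $\mathcal A(\bar z;u,v)\ne\varnothing$.*

*(b) If $g$ is absent, then*

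$$\mathrm d^\kappa h(\bar x;x^*)(u)\ge\inf\{\operatorname{val}(\ell,z)\mid\bar z\in\Psi(\bar x),\ z\in\mathcal A(\bar z;u)\}.\tag{3.2}$$

*If, in addition, MSCQ holds at each point of $\Psi(\bar x)$, then (3.2) is an equality, and the infimum is attained whenever it is finite.*

*Proof.* (a) Let $\gamma\ge\mathrm d^\kappa h(\bar x;x^*)(u)$ be real, and take $t_k,z_k,\bar z$ from Lemma 2.2. Along a subsequence, $v_k:=(K(z_k)-K(\bar z))/t_k\to v$. Proposition 2.5, with $B=(H,K)$ and no functions $\ell_i$, shows $\mathcal A(\bar z;u,v)\ne\varnothing$.

Fix $y^*$, and put $\tilde\ell:=\ell+\langle y^*,K\rangle$ and $\beta:=\mathrm d^\kappa g(K(\bar z);y^*)(v)$. The second quotient in (2.2) equals $a_k+b_k$, where

$$a_k:=\frac{\tilde\ell(z_k)-\tilde\ell(\bar z)}{t_k^\kappa/\kappa!},\qquad b_k:=\frac{g(K(\bar z)+t_kv_k)-g(K(\bar z))-t_k\langle y^*,v_k\rangle}{t_k^\kappa/\kappa!},$$

and $\liminf_k b_k\ge\beta$. If $\beta$ is finite, then $\limsup_k a_k\le\gamma-\beta$, and Proposition 2.5 gives $z\in\mathcal A(\bar z;u,v)$ with $\operatorname{val}(\tilde\ell,z)\le\gamma-\beta$. If $\beta=\infty$, then $a_k\to-\infty$, and the same proposition shows that the inner infimum in (3.1) is $-\infty$. In this case, and also if $\beta=-\infty$, the bracket in (3.1) equals $-\infty$. Thus the bracket is at most $\gamma$ for every $y^*$, which proves (3.1).

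(b) For each real $\gamma\ge\mathrm d^\kappa h(\bar x;x^*)(u)$, the same argument gives an arc with $\operatorname{val}(\ell,z)\le\gamma$. This proves (3.2), and it proves attainment once equality is known.

Let $z\in\mathcal A(\bar z;u)$ have level $N$, and put $t:=s^N$. By MSCQ, there are $\tilde z(s)\in G^{-1}(D)$ with $\tilde z(s)-z(s)=o(t^\kappa)$. Then $u_t:=(H(\tilde z(s))-\bar x)/t\to u$ and

$$h(\bar x+tu_t)-h(\bar x)-t\langle x^*,u_t\rangle\le\ell(\tilde z(s))-\ell(\bar z)=\ell(z(s))-\ell(\bar z)+o(t^\kappa).$$

Hence $\mathrm d^\kappa h(\bar x;x^*)(u)\le\operatorname{val}(\ell,z)$. ∎

For $f=0$, statement (b) is an image rule for the indicator function of $H(G^{-1}(D))$.

**Remark 3.2.** Take $\kappa=r=2$, so that $\theta=1$, and let $f=0$ and $p=0$. Every admissible arc has the form $z(s)=\bar z+s^Nw+o(s^N)$. If $\nabla\tilde\ell(\bar z)=0$, then $\operatorname{val}(\tilde\ell,z)=\nabla^2\tilde\ell(\bar z)(w,w)$.

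For $z=(x,y)$, $H(z)=x$, $K=\mathrm{id}$, $g=\psi$, and $y^*=(x^*,0)$, estimate (3.1) gives "$\ge$" in (1.1) for every proper, lower semicontinuous $\psi$. The opposite inequality is immediate from $h(x)\le\psi(x,y)$. For $H=\mathrm{id}$, (3.1) gives the lower estimate in the chain rule [6, Corollary 4.3].

### 3.2 Polyhedral sets and Hölder order 1/2

We now show that, in an important case, level $2$ suffices in every dimension. The reason is the following lemma. Its second step constructs a copositivity certificate of the kind used in [9].

**Lemma 3.3.** *Let $X$ be a convex polyhedron, and let $P_j$ be a polynomial of degree at most $j$ for $j=1,2,3$. Assume $(P_1,P_2,P_3)(\zeta)\succeq0$ for all $\zeta\in X$ near $\bar\zeta\in X$, and put*

$$R(s,\zeta):=s^{-3}P_1(\zeta)+s^{-2}P_2(\zeta)+s^{-1}P_3(\zeta).$$

*Suppose that $s_k\downarrow0$, $X\ni\zeta_k\to\bar\zeta$, and $\mu:=\limsup_kR(s_k,\zeta_k)<\infty$. Then there is $\eta\in T_X(\bar\zeta)$ such that $R(s,\bar\zeta+s\eta)$ has a finite limit, not exceeding $\mu$, as $s\downarrow0$.*

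*Proof.* We may assume that $\bar\zeta=0$ and that $X$ is a cone. We are free to pass to subsequences and to polyhedral subcones containing them. We may also replace $\zeta_k$ by another null sequence in $X$ which does not increase $R(s_k,\cdot)$. By Carathéodory's theorem, a subsequence lies in a cone with linearly independent generators. Using them as a basis, we obtain $X=\mathbb R^\nu_+$. Below, $c$ and $C$ are positive constants, and $\nu$ may decrease from step to step.

*Step 1: reduction to $P_1=0$ and homogeneous $P_2$.* We have $P_1\ge0$ on $X$ near $0$, and $P_1(0)>0$ would give $\mu=\infty$. Thus $P_1(\zeta)=\langle a,\zeta\rangle$ with $a\ge0$. Let $\zeta_k'$ result from $\zeta_k$ by setting all coordinates with $a_i>0$ to zero. For large $k$,

$$R(s_k,\zeta_k)-R(s_k,\zeta_k')\ge(cs_k^{-3}-Cs_k^{-2})\|\zeta_k-\zeta_k'\|\ge0.$$

After restriction to a face of $X$, we therefore have $P_1=0$.

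Now $P_2\ge0$ on $X$ near $0$. As before, $P_2(0)=0$, so $P_2(\zeta)=\langle a',\zeta\rangle+q(\zeta,\zeta)$ with $a'\ge0$ and a symmetric bilinear form $q$. Setting the coordinates with $a_i'>0$ to zero lowers $R$ by at least $((c-o(1))s_k^{-2}-Cs_k^{-1})\|\zeta_k-\zeta_k'\|$. Hence we may assume $P_2(\zeta)=q(\zeta,\zeta)\ge0$ on $X$.

*Step 2: reduction to nonnegative entries $q_{ij}$.* For a nonempty index set $I$, let $\Delta_I$ be the face of the unit simplex consisting of the vectors with support in $I$. Fix a minimizer $e_I$ of $P_2$ on $\Delta_I$. First-order optimality gives

$$q(e_I,\zeta)\ge q(e_I,e_I)\ge0\qquad\forall\zeta\in\Delta_I.\tag{3.3}$$

Given $\zeta\in X\setminus\{0\}$ with support $I_1$, subtract the largest multiple of $e_{I_1}$ which preserves nonnegativity. The remainder has support $I_2\subsetneq I_1$, and $e_{I_1}$ has a nonzero entry outside $I_2$. By iteration, $\zeta$ is a nonnegative combination of linearly independent vectors $e_{I_1},e_{I_2},\dots$ belonging to a decreasing chain. The zero vector corresponds to the empty chain. By (3.3), $q(e_{I_i},e_{I_j})\ge0$ for all $i,j$.

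There are finitely many chains, so one of them serves a subsequence of $\zeta_k$. In the corresponding basis, $X=\mathbb R_+^\nu$ and all entries $q_{ij}$ are nonnegative.

*Step 3: construction of $\eta$.* We may assume $\zeta_{k,1}\ge\dots\ge\zeta_{k,\nu}$ for all $k$. Let $j\in\{0,\dots,\nu\}$ be maximal with $q_{ii'}=0$ for all $i,i'\le j$. If $j<\nu$, then $q_{i,j+1}>0$ for some $i\le j+1$. In any case,

$$q(\zeta_k,\zeta_k)\ge c\sum_{i>j}\zeta_{k,i}^2.$$

On the face $\mathbb R^j_+\times\{0\}$, we have $P_2=0$ and hence $P_3\ge0$ near $0$. Since $\mu<\infty$, it follows that $P_3(0)=0$. Thus $b:=\nabla P_3(0)$ satisfies $b_i\ge0$ for $i\le j$.

Put $J:=\{i\le j\mid b_i=0\}$. Write $\zeta_k=\pi_k+s_k\eta_k$, with $\pi_k$ supported in $J$ and $\eta_k$ supported outside $J$. Both vectors are nonnegative, and $P_3(\pi_k)\ge0$ for large $k$. The mean value theorem for $P_3$ between $\pi_k$ and $\zeta_k$ gives $\varepsilon_k\to0$ with

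$$R(s_k,\zeta_k)\ge\max\Big\{q(\eta_k,\eta_k),\ c\sum_{i>j}\eta_{k,i}^2\Big\}+\langle b,\eta_k\rangle-\varepsilon_k\|\eta_k\|.$$

Since $b_i>0$ for all $i\le j$ outside $J$, this estimate shows that $\eta_k$ is bounded. Each cluster point $\eta\in X$ satisfies

$$\mu\ge q(\eta,\eta)+\langle b,\eta\rangle=\lim_{s\downarrow0}R(s,s\eta).\qquad∎$$

For the rest of this subsection, let

$$h(x)=\inf\{f(z)\mid H(z)=x,\ z\in D\},\tag{3.4}$$

where $D\subset\mathbb R^m$ is polyhedral and $f,H$ are of class $C^4$. Let $\mathcal B(u)$ be the set of quadruples $(\bar z,w,v,a)$ such that $\bar z\in\Psi(\bar x)$, $\bar z+sw+s^2v+s^3a\in D$ for all small $s>0$, and

$$\nabla H(\bar z)w=0,\qquad\nabla H(\bar z)v+\tfrac12\nabla^2H(\bar z)(w,w)=u.$$

Fix $x^*$. With all derivatives taken at $\bar z$, the Taylor coefficients of $\ell=f-\langle x^*,H\rangle$ along this cubic arc are

$$\begin{aligned}
c_1&=\nabla\ell\,w,\\
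c_2&=\nabla\ell\,v+\tfrac12\nabla^2\ell(w,w),\\
c_3&=\nabla\ell\,a+\nabla^2\ell(w,v)+\tfrac16\nabla^3\ell(w,w,w),\\
c_4&=\tfrac12\nabla^2\ell(v,v)+\nabla^2\ell(w,a)+\tfrac12\nabla^3\ell(w,w,v)+\tfrac1{24}\nabla^4\ell(w,w,w,w).
\end{aligned}$$

Let $U$ be the set of directions $u'$ for which some element of $\mathcal B(u')$ has $(c_1,c_2,c_3)\prec0$.

**Theorem 3.4.** *In the setting (3.4), let $(A_{1/2})$ hold at $\bar x$ in direction $u$. Then $\mathrm d^2h(\bar x;x^*)(u)=-\infty$ if and only if $u\in\operatorname{cl}U$. If $u\notin\operatorname{cl}U$, then, with $\min\varnothing=\infty$,*

$$\mathrm d^2h(\bar x;x^*)(u)=\min\{2c_4\mid(\bar z,w,v,a)\in\mathcal B(u),\ c_1=c_2=c_3=0\}.\tag{3.5}$$

*Proof.* Each element of $\mathcal B(u')$ defines an arc in $D$ along which $H=\bar x+s^2u'+o(s^2)$. Hence

$$\mathrm d^2h(\bar x;x^*)(u')\le\lim_{s\downarrow0}2(c_1s^{-3}+c_2s^{-2}+c_3s^{-1}+c_4).$$

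This proves "$\le$" in (3.5). It also shows that the second subderivative is $-\infty$ on $U$ and, by lower semicontinuity, on $\operatorname{cl}U$.

Now let $u\notin\operatorname{cl}U$ and $\gamma:=\mathrm d^2h(\bar x;x^*)(u)<\infty$. It suffices to find an element of $\mathcal B(u)$ with $c_1=c_2=c_3=0$ and $2c_4\le\gamma$, since this also excludes $\gamma=-\infty$. Take $t_k,z_k,\bar z$ from Lemma 2.2, and put $s_k:=\sqrt{t_k}$ and $A:=\nabla H(\bar z)$. Then $z_k-\bar z=O(s_k)$ and

$$A(z_k-\bar z)=H(z_k)-\bar x+O(s_k^2)=O(s_k^2).$$

Along a subsequence, $z_k$ lies in one convex piece $D_0$ of $D$, and $A(z_k-\bar z)$ lies in one closed orthant $Q$. By Carathéodory's theorem, we may further assume $z_k-\bar z=\sum_{i=1}^\nu\lambda_{k,i}e_i$ with $\lambda_{k,i}\ge0$ and fixed, linearly independent vectors $e_i\in T_{D_0}(\bar z)\cap A^{-1}(Q)$. Then $\lambda_{k,i}=O(s_k)$. Moreover,

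$$\sum_i\lambda_{k,i}\|Ae_i\|_1=\|A(z_k-\bar z)\|_1,$$

so $\lambda_{k,i}=O(s_k^2)$ whenever $Ae_i\ne0$. Define the linear mappings

$$w(\zeta):=\sum_{i:\,Ae_i=0}\zeta_ie_i,\qquad v(\zeta):=\sum_{i:\,Ae_i\ne0}\zeta_ie_i.$$

We obtain $z_k=\bar z+s_kw(\zeta_k)+s_k^2v(\zeta_k)$ with a bounded sequence $\zeta_k$ in $X:=\mathbb R_+^\nu$. We may assume $\zeta_k\to\bar\zeta$.

Near $\bar z$, the set $D_0$ coincides with $\bar z+T_{D_0}(\bar z)$. Hence, for each $\zeta\in X$, the quadruple $(\bar z,w(\zeta),v(\zeta),0)$ belongs to $\mathcal B(u(\zeta))$, where

$$u(\zeta):=Av(\zeta)+\tfrac12\nabla^2H(\bar z)(w(\zeta),w(\zeta)).$$

Expanding $H(z_k)$ shows $u(\bar\zeta)=u$. Let $P_j(\zeta)$ be the coefficient $c_j$ of this quadruple. It is a polynomial of degree at most $j$. Since $u\notin\operatorname{cl}U$, we have $(P_1,P_2,P_3)\succeq0$ on $X$ near $\bar\zeta$. Uniformly for bounded $\zeta$,

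$$s^{-4}\big(\ell(\bar z+sw(\zeta)+s^2v(\zeta))-\ell(\bar z)\big)=R(s,\zeta)+P_4(\zeta)+o(1).\tag{3.6}$$

Thus (2.2) gives $\limsup_kR(s_k,\zeta_k)\le\gamma/2-P_4(\bar\zeta)$.

Take $\eta$ from Lemma 3.3 and insert $\zeta=\bar\zeta+s\eta$, which lies in $X$ for small $s>0$. The resulting arc

$$\bar z+s\,w(\bar\zeta)+s^2\big(v(\bar\zeta)+w(\eta)\big)+s^3v(\eta)$$

lies in $D_0$ for small $s>0$. Since $Aw(\eta)=0$, it defines an element of $\mathcal B(u)$. Along it, the left-hand side of (3.6) has a finite limit not exceeding $\gamma/2$. This means $c_1=c_2=c_3=0$ and $2c_4\le\gamma$. ∎

Quadruples with $w=0$ contribute the familiar term $\nabla^2\ell(v,v)$. The others account for solutions moving like $\sqrt t$.

The proof is local at $\bar z$. It therefore also covers constraints $G(z)\in D$ with polyhedral $D$ and $G\in C^4$, provided $\nabla G$ is surjective on $\Psi(\bar x)$. One forms the arcs in local coordinates in which $G$ is a projection.

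### 3.3 Sharpness

In the following examples, $g$ is absent, $\kappa=2$, $\bar x=x^*=0$, and $u=1$. Along an arc of level $N$, we write $t=s^N$. The first example shows that Theorem 3.4 fails for every order below $1/2$, even without the constraint $z\in D$.

**Example 3.5.** Given $\theta<1/2$, choose an integer $l\ge1$ with $\theta':=\frac12-2^{-l-2}\ge\theta$. For $k\ge1$ and $j:=k+l$, let $z=(\alpha,\beta_0,\dots,\beta_k,\sigma_0,\dots,\sigma_j)$, $H(z):=\alpha^2$, and

$$f(z):=(\beta_0\sigma_0-\alpha^2)^2+\sum_{i=1}^k(\alpha\beta_i-\beta_{i-1}^2)^2+\sum_{i=1}^j(\alpha\sigma_i-\sigma_{i-1}^2)^2+\sigma_j^4+\|z\|^6.$$

For $t\in(0,1)$, put $\tau:=t^{2^{-j-2}}$, $\alpha:=\sqrt t$, $\beta_i:=\alpha\tau^{-2^i}$, and $\sigma_i:=\alpha\tau^{2^i}$. All brackets vanish, $\sigma_j^4=t^3$, and $\|z\|=O(t^{\theta'})$. Hence $0\le h(t)=O(t^{6\theta'})=o(t^2)$, and $\mathrm d^2h(0;0)(1)=0$. Minimizers exist and satisfy $\|z\|^6\le h(t)$, so $(A_\theta)$ holds. Moreover, $\Psi(0)=\{0\}$.

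Along an arc of value $0$, we have $|\alpha|\asymp s^{N/2}$ and $f=o(\alpha^4)$. Dividing by $\alpha^4$, we find successively $\sigma_j/\alpha\to0,\dots,\sigma_0/\alpha\to0$, and then $|\beta_0/\alpha|\to\infty$. This quotient is rational in $s$, so $|\beta_0/\alpha|\ge c/s$ with $c>0$. The relations $\beta_i/\alpha=(\beta_{i-1}/\alpha)^2+o(1)$ yield $|\beta_k|\ge c's^{N/2-2^k}$ with $c'>0$. Since $\beta_k\to0$, we conclude $N>2^{k+1}$, while $m=2k+l+3$.

In the next example, even the infimum over low levels is wrong.

**Example 3.6.** In all three problems, $h=0$ on $\mathbb R_+$, so $\mathrm d^2h(0;0)(1)=0$. We examine arcs of value less than $2$.

(a) Let $H(z):=z_0$ and $f(z):=\sum_{i=1}^k(z_i^e-z_{i-1})^2$ with an integer $e\ge2$. The solutions $z_i=x^{e^{-i}}$ give $(A_0)$. Along the arc, each bracket is eventually at most $ct$ in modulus for some $c<1$. By induction, $|z_i|\asymp t^{e^{-i}}$, so $e^k$ divides $N$. With $d=2e$, this means $N\ge(d/2)^{m-1}$. The upper bound under (R2) is $(2d+1)^m$.

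(b) Let $H(z):=z_0^3$ and $f(z):=(z_1^2-z_0^3)^2+\sum_{i=2}^k(z_i^2-z_0z_{i-1})^2$. The solutions $z_0=x^{1/3}$ and $z_i=x^{(1+2^{-i})/3}$, $i\ge1$, give $(A_{1/3})$. As in (a), $|z_k|\asymp t^{(1+2^{-k})/3}$ along the arc, so $2^k$ divides $N$.

(c) In the variables $(x,z,\varepsilon)$, with $H:=x$, minimize $\sum_{i=0}^k\varepsilon_i$ subject to

$$\pm(z_0^3-x^2)\le\varepsilon_0,\qquad\pm(z_1^2-x^2)\le\varepsilon_1,\qquad\pm(z_i^2-z_0z_{i-1})\le\varepsilon_i\quad(2\le i\le k).$$

The reasoning of (b), with $t^2$ in place of $t$, shows that $(A_{2/3})$ holds and that $2^{k-1}$ divides $N$. Thus the surjectivity mentioned after Theorem 3.4 cannot be weakened to the Mangasarian–Fromovitz condition.

Finally, the rule does not extend to arbitrary closed sets $D$ for any $\theta<1$.

**Example 3.7.** Let $D:=\{(y^\varrho,y)\mid y\ge0\}$ with irrational $\varrho>1$, and let $G=\mathrm{id}$, $H(z)=z_1$, and $f=0$. Then $h=\delta_{\mathbb R_+}$, and $(A_{1/\varrho})$ holds. An admissible arc in direction $u=1$ would satisfy $z_2(s)\asymp s^{N/\varrho}$, which no polynomial does. So (3.2) would read $0\ge\infty$.

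## 4 Optimality conditions and sensitivity in constrained optimization

Consider the problem

$$\min\{f_0(x)\mid F(x)\in C\}\tag{P}$$

in the variable $x\in\mathbb R^n$, and let $\kappa\ge2$. A feasible point $\bar x$ is an *essential local minimizer of order $\kappa$* if there is $\varepsilon>0$ such that

$$\max\{f_0(x)-f_0(\bar x),\operatorname{dist}(F(x),C)\}\ge\varepsilon\|x-\bar x\|^\kappa\tag{4.1}$$

for all $x$ near $\bar x$. For $\kappa=2$, this notion is due to Penot, see [6, Definition 5.1].

### 4.1 Structured geometric constraints

Let $C=H(G^{-1}(D))$, and put $Z:=\{z\mid G(z)\in D,\ H(z)=F(\bar x)\}$ as well as

$$\Gamma(x,z):=\big(f_0(x)-f_0(\bar x),\,F(x)-H(z),\,G(z)\big),\qquad E:=\mathbb R_-\times\{0\}\times D.$$

A *test arc* of level $N$ is a polynomial mapping $\xi=(x,z)$ of degree at most $\kappa N$ such that, for some $u\ne0$,

$$x(s)=\bar x+s^Nu+o(s^N),\qquad z(0)\in Z,\qquad\|z(s)-z(0)\|=O(s^{\theta N}).$$

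Under (R1) and (R2), we admit only levels $N\le(2d+1)^{n+m+p}$. Values along test arcs are defined as in Definition 2.3.

**Theorem 4.1.** *Let $\bar x$ be feasible, let $f_0,F,G,H$ satisfy one of (R1)–(R3), and let $(A_\theta)$ hold at $F(\bar x)$ in every direction for $h=\delta_C$, that is, for $f=0$ and absent $g$. Consider the following statements.*

*(a) No test arc satisfies $\operatorname{dist}(\Gamma(\xi(s)),E)=o(s^{\kappa N})$.*

*(b) The point $\bar x$ is an essential local minimizer of order $\kappa$.*

*Then (a) implies (b). The converse is true if MSCQ holds for $G(z)\in D$ at each point of $Z$.*

*If $D$ is a finite union of convex polyhedra $D_i$ and $E_i:=\mathbb R_-\times\{0\}\times D_i$, then (a) is equivalent to the following statement.*

*(c) For each $i$ and each test arc with $\operatorname{dist}(\Gamma(\xi(s)),E_i)=O(s^{\kappa N})$, there are $\alpha\ge0$, $\lambda$, and $\eta\in N_{D_i}(G(z(0)))$ such that $L:=\langle(\alpha,\lambda,\eta),\Gamma\rangle$ satisfies*

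$$\nabla L(\xi(0))=0,\qquad\operatorname{val}(L,\xi)>0.$$

*Proof.* Suppose (b) fails. Then there are $t_k\downarrow0$, points $x_k=\bar x+t_ku_k$ with $u_k\to u\ne0$, and $y_k\in C$ such that

$$f_0(x_k)-f_0(\bar x)\le o(t_k^\kappa),\qquad F(x_k)-y_k=o(t_k^\kappa).$$

In particular, $(y_k-F(\bar x))/t_k\to\nabla F(\bar x)u$. Along a subsequence, $(A_\theta)$ with $\alpha_k=0$ gives $z_k\to\bar z\in Z$ with $G(z_k)\in D$, $H(z_k)=y_k$, and $\|z_k-\bar z\|=O(t_k^\theta)$. Apply Proposition 2.5 in the variables $(x,z)$ with $B(x,z):=x$ and $\gamma_i:=0$, taking $f_0$ and the components of $\pm(F-H)$ as the functions $\ell_i$. The resulting arc violates (a).

Conversely, let $\xi$ violate (a), and assume MSCQ. There are $\tilde z(s)\in G^{-1}(D)$ with $\tilde z(s)-z(s)=o(s^{\kappa N})$. Since $H(\tilde z(s))\in C$, the left-hand side of (4.1) at $x(s)$ is $o(\|x(s)-\bar x\|^\kappa)$. So (b) fails.

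Now let $D$ be polyhedral. For a test arc of level $N$ and $M:=\kappa N$, write

$$\Gamma(\xi(s))=\pi(s)+s^Mc+o(s^M),$$

where $\pi$ is a polynomial mapping of degree less than $M$.

Suppose $\xi$ violates (a). The functions $s^{-M}\operatorname{dist}(\pi(s)+s^Mc,E_i)$ are semialgebraic and therefore have limits at $0$. Hence $\operatorname{dist}(\Gamma(\xi(s)),E_i)=o(s^M)$ for some $i$. Each multiplier $\mu=(\alpha,\lambda,\eta)$ admitted in (c) belongs to $N_{E_i}(\Gamma(\xi(0)))$, so

$$L(\xi(s))-L(\xi(0))\le\|\mu\|\operatorname{dist}(\Gamma(\xi(s)),E_i)=o(s^M).$$

Thus (c) fails.

Finally, assume (a), and take $i$ and $\xi$ as in (c). Write $E_i=\{e\mid\langle a_j,e\rangle\le b_j\ \forall j\}$. Each polynomial $\langle a_j,\pi(s)\rangle-b_j$ is bounded above by $O(s^M)$. Hence it either vanishes identically or is at most $-\varepsilon s^{M-1}$ for some $\varepsilon>0$ and all small $s>0$. Let $J$ collect the indices of the first kind.

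For each vector $\omega$, the mapping $\xi(s)+s^M\omega$ is again a test arc, since $M>N$. Its expansion has $c+\nabla\Gamma(\xi(0))\omega$ in place of $c$. By (a), the system

$$\langle a_j,c+\nabla\Gamma(\xi(0))\omega\rangle\le0\qquad\forall j\in J$$

has no solution $\omega$. The Farkas lemma gives a nonnegative combination $\mu$ of the $a_j$, $j\in J$, with $\nabla\Gamma(\xi(0))^\top\mu=0$ and $\langle\mu,c\rangle>0$. By the choice of $J$, we have $\mu\in N_{E_i}(\Gamma(\xi(0)))$, and $\langle\mu,\pi(s)\rangle$ is constant. Therefore $\operatorname{val}(L,\xi)=\kappa!\,\langle\mu,c\rangle>0$. ∎

No qualification condition is imposed on the system $F(x)\in C$. For $\kappa=2$ and $N=1$, the inequality in (c) is the usual condition $\nabla^2L(\xi(0))(\xi'(0),\xi'(0))>0$. For semialgebraic $D$ and sufficiently smooth data, the theorem removes inner calmness\* from [6, Theorem 5.10] and adds a converse.

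**Example 4.2.** Let $C:=H(\mathbb R)$ with $H(z):=(z^2,z^5)$, and let $F=\mathrm{id}$, $f_0(x):=x_2+\beta x_1^2$, and $\bar x=0$. Here $(A_{1/2})$ holds, but inner calmness\* does not. Since $\nabla H(0)=0$, the second-order condition in [6, Theorem 5.10] is vacuous for every $\beta$.

Each arc in (c), for $\kappa=2$, satisfies $z(s)=O(s^{N/2})$, $u_2=0$, and $u_1\ne0$. The multiplier $\alpha=1$, $\lambda=(0,-1)$ gives $L=\beta x_1^2+z^5$ and $\operatorname{val}(L,\xi)=2\beta u_1^2$. For $\beta\le0$, the arc $((s^2,0),s)$ violates (a). Hence $\bar x$ is an essential local minimizer of second order exactly if $\beta>0$.

### 4.2 Disjunctive programs

Now let $C$ be polyhedral, and let $f_0,F$ be of class $C^4$. Suppose that $\bar x$ is an essential local minimizer of second order, as guaranteed by [6, Theorem 5.2] or [4, Theorem 3.3]. Choose a closed cube $W$ centered at $\bar x$ on which (4.1) holds, and consider the value function

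$$\vartheta(b):=\inf\{f_0(x)\mid F(x)+b\in C,\ x\in W\}.$$

This is (3.4) with $z=(x,y)$, $f(z)=f_0(x)$, $D=W\times C$, and $H(z)=y-F(x)$. We have $\Psi(0)=\{(\bar x,F(\bar x))\}$. For $x^*=\lambda$, the function $\ell$ is the Lagrangian $f_0(x)+\langle\lambda,F(x)-y\rangle$.

**Corollary 4.3.** *The conclusions of Theorem 3.4 hold for $\mathrm d^2\vartheta(0;\lambda)(u)$, for all $\lambda$ and $u$, without any constraint qualification. Moreover, $\lambda$ is a proximal subgradient of $\vartheta$ at $0$ if and only if $U=\varnothing$. This is a condition on the derivatives of $f_0$ and $F$ at $\bar x$ up to order three.*

*Proof.* For $(x_k,y_k)\in\Upsilon(t_ku_k,\alpha_k)$ as in Definition 2.1, inequality (4.1) gives

$$\varepsilon\|x_k-\bar x\|^2\le\max\{\alpha_k-f_0(\bar x),\,t_k\|u_k\|\}=O(t_k).$$

Since $y_k=F(x_k)+t_ku_k$, condition $(A_{1/2})$ holds in every direction.

If $\lambda$ is a proximal subgradient, then $\mathrm d^2\vartheta(0;\lambda)>-\infty$ everywhere, so $U=\varnothing$. Otherwise, there are $0\ne b_k\to0$ with $\vartheta(b_k)<\vartheta(0)+\langle\lambda,b_k\rangle-k\|b_k\|^2$. The second subderivative is then $-\infty$ at each cluster point of $b_k/\|b_k\|$, so $U\ne\varnothing$. ∎

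**Example 4.4.** Let $f_0(x):=x_2-x_1^4$, $F(x):=(-x_2,\,x_1^2-x_2)$, $C:=\mathbb R_-^2$, and $\bar x:=0$. The Mangasarian–Fromovitz condition holds, and so does the second-order sufficient condition with the multiplier $(0,1)$.

For $\lambda:=(1,0)$, we have $\ell=-x_1^4-y_1$. Since $y_1\le0$ on $D$, the set $U$ is empty. The equations $c_1=c_2=c_3=0$ say that $y_1$ vanishes along the arc. Such an arc in $\mathcal B(u)$ exists exactly if the linear coefficient $w_1$ of $x_1(s)$ satisfies $w_1^2\le u_1-u_2$, and then $c_4=-w_1^4$. Therefore

$$\mathrm d^2\vartheta(0;\lambda)(u)=\begin{cases}-2(u_1-u_2)^2&\text{if }u_1\ge u_2,\\ \infty&\text{otherwise.}\end{cases}$$

On the other hand, $\psi(b,x):=f_0(x)+\delta_C(F(x)+b)+\delta_W(x)$ satisfies $\psi(b,x)-b_1\ge-x_1^4$. Hence the right-hand side of (1.1) is nonnegative, and (1.1) fails whenever $u_1>u_2$.

## 5 Concluding remarks

For smooth data and semialgebraic sets, the marginal function and image rules survive the loss of inner calmness\* once directions are replaced by arcs. For polyhedral sets, Hölder order $1/2$ is the exact threshold for optimal arcs of dimension-independent level. This is also the order which second-order sufficient conditions provide.

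In general, the rule can involve exponentially many arc coefficients, and Examples 3.5 and 3.6 show that this growth is unavoidable. Two questions remain open here. We have no bound on the level for analytic data under inner semicompactness alone. We also do not know whether (3.5) persists for orders between $1/3$ and $1/2$ if the minimum is replaced by an infimum and its lower semicontinuous hull in $u$ is taken. Example 3.6(b) rules this out at order $1/3$.
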